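# Ulam's Problem for Saddle Extremals in the Calculus of Variations

Claude

*Autonomous unpublished manuscript*

An extremal is Ulam stable if every uniformly small perturbation of the potential, with no bound on its derivatives, has an extremal uniformly close to it. We study nondegenerate extremals of scalar functionals $\int(\frac12|\nabla u|^2-U(x,u))\,dx$ with Dirichlet data, in any dimension. Under a generic condition on the third derivative of $U$, we prove that only local minimizers are Ulam stable. For extremals of Morse index one we obtain a necessary and sufficient condition. Stability is not decided by the second variation: on time intervals of length between $\pi$ and $2\pi$ the lower rest position of the pendulum is Ulam stable, while that of the harmonic oscillator is not.

*Keywords:* calculus of variations, Ulam's problem, wellposedness, mountain pass, conjugate points

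*2020 Mathematics Subject Classification:* 49K40, 35J20, 58E05

## 1. Introduction

A variational model is reliable only if its solutions survive small errors in the integrand. Ulam [14] asked when this happens if the error is small in the uniform norm and nothing is known about its derivatives. The Euler–Lagrange equations of the two problems may then be arbitrarily far apart, so the implicit function theorem does not apply.

The answers known to us concern minimizers. Bobylev [2] and Sychev [13] treat local minimizers. Bertirotti [1], using the wellposedness theory of Zolezzi [15], adds to a one-dimensional integrand a term $p(x,u)$ and obtains strong convergence of approximate minimizers. Isolated local minimizers persist even under $\Gamma$-convergence [11]. However, a trajectory of a mechanical system stops minimizing the action after its first conjugate point. For saddle points there are stability theorems for critical *values*, due to Degiovanni and Lancelotti [6] and to Jerrard and Sternberg [9], among others. They do not locate the critical points, which in the abstract setting of [9] need not converge.

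In this paper we study Ulam's problem for the saddle points themselves. We consider

$$I(u,p)=\int_\Omega\Big(\tfrac12|\nabla u|^2-U(x,u)+p(x,u)\Big)dx, \tag{1.1}$$

where $u$ is real valued with fixed boundary data, $\Omega\subset\mathbf R^d$, and all data are smooth. Let $u_0$ be a nondegenerate extremal of $I(\cdot,0)$.

Our first result (Theorem 3.1) holds for every positive Morse index. If $d\ge2$ and $U_{sss}(\cdot,u_0)\not\equiv0$, then arbitrarily small perturbations remove *all* extremals from a fixed uniform neighbourhood of $u_0$. The same is true for $d=1$ if one explicit integral of $U_{sss}$ is nonzero, and in every dimension if the equation is linear. In these cases $u_0$ is Ulam stable exactly when it is a local minimizer.

Stable saddles nevertheless exist, and our second result (Theorem 4.2) characterizes those of index one. The only obstruction is a monotone family of functions, starting from $u_0$, which are almost minimal in an order interval. For $d=1$ and analytic $U$ the criterion takes a classical form (Theorem 4.4): an extremal of index one is Ulam stable if and only if it is a strict local minimizer between every pair of consecutive conjugate points. Consider, for example,

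$$\ddot u+\sin u=p_s(x,u)\qquad\text{and}\qquad \ddot u+u=p_s(x,u),$$

with $u(0)=u(T)=0$ and $\pi<T<2\pi$. The first problem has a small solution whenever $\sup|p|$ is small. The second need not have one, although the two problems have the same Jacobi equation.

The perturbations we construct are thin walls, which move the saddle along a level set of the functional. The motion is suggested by the classical envelope theorem [3], and the walls come from the usual penalization of obstacle problems [10]. The positive result uses order-preserving deformations and ordered paths, as in [8] and [7], and the lattice argument for minimizers familiar from [12].

Section 2 contains the definitions and two lemmas. In Section 3 we prove the instability theorem. Section 4 deals with index one. Section 5 gives examples and indicates the cases left open.

## 2. Definitions and preliminaries

Let $\Omega\subset\mathbf R^d$, $d\ge1$, be a smooth bounded connected open set, and let $U=U(x,s)$ and $p=p(x,s)$ belong to $C^\infty(\bar\Omega\times\mathbf R)$. An extremal of $I(\cdot,p)$ is a solution $u\in C^\infty(\bar\Omega)$ of $-\Delta u=U_s(x,u)-p_s(x,u)$. We fix an extremal $u_0$ of $I(\cdot,0)$.

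**Definition 2.1.** The extremal $u_0$ is *Ulam stable* if for every $\delta>0$ there is $\varepsilon>0$ such that, whenever $\sup|p|\le\varepsilon$, the functional $I(\cdot,p)$ has an extremal $u$ with $u=u_0$ on $\partial\Omega$ and $\|u-u_0\|_\infty\le\delta$.

Put

$$g(x,s)=U_s(x,u_0+s)-U_s(x,u_0),\qquad G(x,s)=\int_0^sg(x,\tau)\,d\tau,\qquad q=g_s(\cdot,0).$$

For bounded $v\in H_0^1=H^1_0(\Omega)$ we write

$$F(v)=\int_\Omega\tfrac12|\nabla v|^2-G(x,v),\qquad F_p(v)=F(v)+\int_\Omega p(x,u_0+v),\qquad \mathcal E(v)=-\Delta v-g(x,v).$$

Thus $F_p(v)=I(u_0+v,p)-I(u_0,0)$. We denote by $[v,w]$ the set of elements of $H^1_0$ lying between $v$ and $w$. We shall often use the identity

$$F_p(v\wedge w)+F_p(v\vee w)=F_p(v)+F_p(w). \tag{2.1}$$

The Jacobi operator is $L=-\Delta-q$, with quadratic form $Q$ and Dirichlet eigenvalues $\lambda_1<\lambda_2\le\dots$. We write $\lambda_j(V)$ for the eigenvalues of $L+V$, and $\lambda_j(D)$ for those of $L$ on an open set $D\subset\Omega$. Eigenvalues with subscript $0$ are $-\infty$. The extremal is *nondegenerate of index $k$* if $\lambda_k<0<\lambda_{k+1}$.

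Solutions of the equations below are bounded weak solutions in $H_0^1$. They belong to $W^{2,d+1}$, which is compactly embedded in $C^1(\bar\Omega)$.

**Lemma 2.2.** *Let $0<\delta\le1/2$. Suppose that for every $\varepsilon>0$ there is a bounded Carathéodory function $h$ on $\Omega\times[-1,1]$ such that $|\int_0^sh(x,\tau)d\tau|\le\varepsilon$ and the equation $\mathcal E(v)+h(x,v)=0$ has no solution with $\|v\|_\infty\le\delta$. Then $u_0$ is not Ulam stable.*

*Proof.* Extend $h$ by zero and let $h_n$ be its mollifications in $(x,s)$. Their primitives in $s$ are bounded by $2\varepsilon$. For a.e. $x$ we have $h_n(x,\cdot)\to h(x,\cdot)$ uniformly on $[-\delta,\delta]$. If the equations with $h_n$ all had solutions bounded by $\delta$, a subsequence would converge uniformly to such a solution for $h$. Hence the primitive of some $h_n$, translated by $u_0$, is the required perturbation. □

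The next lemma is a version of De Giorgi's estimate.

**Lemma 2.3.** *Let $|p|\le1$, $v\in H_0^1$ and $|v|\le1$. If $F_p(v)\le F_p(v\wedge\tau)$ for all $\tau\ge0$, then $v\le C\|v^+\|_1^{1/(d+1)}$, with $C$ independent of $p$ and $v$.*

*Proof.* Let $y(\tau)=\int(v-\tau)^+$. The assumption gives $\int|\nabla(v-\tau)^+|^2\le C|\{v>\tau\}|$. By the Sobolev and Hölder inequalities,

$$y\le C|\{v>\tau\}|^{1+1/d}=C(-y')^{1+1/d}\quad\text{for a.e. }\tau.$$

Hence $(y^{1/(d+1)})'\le-c$ as long as $y>0$. □

**Remark 2.4.** A nondegenerate extremal of index zero is Ulam stable. Indeed, for small $r$ we have $F(v)\ge c\|\nabla v\|_2^2$ on $[-r,r]$. As $\sup|p|\to0$, the minimizers of $F_p$ on this set tend to zero in $H_0^1$. By Lemma 2.3 and its symmetric version they tend to zero uniformly, so they give extremals.

## 3. Unstable extremals

Throughout this section $u_0$ is nondegenerate of index $k\ge1$.

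**Theorem 3.1.** *The extremal $u_0$ is not Ulam stable in each of the following cases.*

(1) *$d\ge2$ and $U_{sss}(\cdot,u_0)\not\equiv0$.*

(2) *$\Omega=(0,T)$ and $\int_{x_1}^TU_{sss}(x,u_0)\,\xi^3\,dx\ne0$, where $\xi\not\equiv0$ solves $L\xi=0$, $\xi(T)=0$, and $x_1$ is its smallest zero in $(0,T)$.*

(3) *$U(x,\cdot)$ is a polynomial of degree at most two for every $x$.*

### 3.1. Pinning sets

We first choose the region where the perturbation will act.

**Definition 3.2.** A *pinning* consists of a finite union $N$ of open balls $N_i$ with disjoint closures, and a finite union $E\subset N$ of disjoint closed balls, such that:

(1) $\lambda_1(N_i)>0$ for every $i$;

(2) $\lambda_k(\Omega\setminus E)=0$, and this eigenvalue is simple;

(3) its eigenfunction $\xi$, normalized in $L^2$ and extended by zero, has a strict sign $\sigma_i\in\{-1,1\}$ on each $\partial N_i$.

For $d\ge2$ we require $\bar N\subset\Omega$. For $\Omega=(0,T)$ the balls are centred at $0$, and all sets and boundaries are taken relative to $\Omega$. We put $\sigma=\sigma_i$ on $\bar N_i$.

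**Lemma 3.3.** *Let $A$ be a self-adjoint operator, bounded below and with compact resolvent, with form $Q_A$ and eigenvalues $\mu_j$. Let $0<2\eta<c_0$, $\mu_k\ge-\eta$ and $\mu_{k+1}\ge c_0$. Suppose that $e_1,\dots,e_k$ are orthonormal and*

$$Q_A\Big(\sum c_ie_i\Big)\le\eta-c_0\sum_{i<k}c_i^2\quad\text{whenever }\sum c_i^2=1.$$

*Then $\mu_k$ is simple, $\mu_k\le\eta$, and a normalized $k$-th eigenvector $\psi$ satisfies $\|\psi-e_k\|\le4\sqrt{\eta/c_0}$.*

*Proof.* The minimax principle gives $\mu_{k-1}\le\eta-c_0$ and $\mu_k\le\eta$. Take a unit vector $y$ in the span of the $e_i$, orthogonal to the first $k-1$ eigenvectors of $A$. The last assertion follows from

$$-\eta+c_0\operatorname{dist}(y,\mathbf R\psi)^2\le Q_A(y)\le\eta-c_0\operatorname{dist}(y,\mathbf Re_k)^2.\qquad □$$

We need the following approximation theorem ([5], extending [4]). Let $d\ge2$ and let $\mu\ge0$ be bounded, with compact support in an open set $N\subset\Omega$. There are finite unions $E^n$ of disjoint closed balls, contained in a fixed compact subset of $N$, with this property: for every $f\in L^2$, the solutions of $-\Delta v=f$ in $H_0^1(\Omega\setminus E^n)$ converge weakly in $H_0^1(\Omega)$ to the solution of $-\Delta v+\mu v=f$. By Rellich's theorem the resolvents converge in norm on $L^2$, also after adding a bounded potential. Hence $\lambda_j(\Omega\setminus E^n)\to\lambda_j(\mu)$, and eigenfunctions of simple eigenvalues converge in $L^2$.

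**Lemma 3.4.** *A pinning exists. If $d\ge2$, $m\ge2$ and $b\in C(\bar\Omega)$ is not identically zero, it can be chosen so that $\int b\,\xi^{m+1}\ne0$.*

*Proof.* For $d=1$ take $\xi$ and $x_1$ as in Theorem 3.1. By Sturm's theory $\xi$ has exactly $k$ zeros in $(0,T)$, and $\xi(0)\ne0$. Hence $E=(0,x_1]$ and a slightly longer interval $N$ form a pinning.

Let $d\ge2$. Call a bounded $\mu\ge0$ *tuned* if $\lambda_k(\mu)=0$ is simple, and let $\xi$ be its eigenfunction. If $\mu'$ stays bounded and is close to $\mu$ in $L^1$, then $\lambda_k(\mu')$ is simple. Since $(L+\mu')\xi=(\mu'-\mu)\xi$, the spectral gap and elliptic regularity show that its normalized eigenfunction $\xi'$ satisfies

$$|\lambda_k(\mu')|+\|\xi'-\xi\|_\infty\le C\|(\mu'-\mu)\xi\|_d. \tag{3.1}$$

(Step 1) Let $V$ be a small positive multiple of a smooth bump, concentrated near a point where some $\lambda_k$-eigenfunction is nonzero. By first order perturbation theory $\lambda_k(V)$ is simple. Then $\mu=V-\lambda_k(V)$ is smooth, strictly positive and tuned. The zero set of $\xi$ is negligible, by unique continuation.

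Choose $\zeta\in C_c^\infty(\{\xi\ne0\})$ with $\int b\,\xi^m\zeta\ne0$. For small $\tau$, the function $\xi+\tau\zeta$ is the eigenfunction of a nearby tuned potential, equal to $-L(\xi+\tau\zeta)/(\xi+\tau\zeta)$ on the support of $\zeta$. So we may assume $\int b\,\xi^{m+1}\ne0$. The following approximations preserve this condition.

(Step 2) Let $O=\{|\xi|>\rho\}$ and $\mu'=(\mu+\theta)\chi_O$, with small $\rho>0$ and $\theta\ge0$. The right side of (3.1) is at most $o(\rho)+C\theta$. The eigenvalue $\lambda_k(\mu')$ is nonpositive at $\theta=0$, and its derivative in $\theta$ is at least $1/2$. Thus $\mu'$ is tuned for some $\theta=o(\rho)$. For small $\rho$, its eigenfunction does not vanish on $\bar O$.

Now fill $O$, up to small measure, by finitely many open balls $N_i\subset O$ with disjoint closures, so small that $\lambda_1(N_i)>0$. Let $O'$ be the union of slightly smaller concentric balls. Adjusting $\theta$ again, we get a tuned potential $\mu''=(\mu+\theta')\chi_{O'}$ whose eigenfunction $\xi''$ does not vanish on $\bar N$.

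(Step 3) Increase $\theta'$ slightly and apply the approximation theorem. We obtain $E^n$ such that $\lambda_k(\Omega\setminus E^n)$ is positive and arbitrarily small, with eigenfunction arbitrarily close to $\xi''$. Shrink all radii by a common factor. Points have zero capacity and $\lambda_k<0$, so we reach a set $E\subset E^n$ with $\lambda_k(\Omega\setminus E)=0$.

Apply Lemma 3.3, taking as $e_i$ the eigenfunctions on $\Omega\setminus E^n$. The zero eigenvalue is simple, and its eigenfunction is arbitrarily close to $\xi''$ in $L^2$. These eigenfunctions are uniformly bounded, and they are equicontinuous near $\partial N$. Hence (3) of Definition 3.2 holds. □

Fix a pinning. For small $|a|$, let $E_a\subset N$ be obtained from $E$ by adding $a$ to all radii. The eigenvalues $\lambda_j(\Omega\setminus E_a)$ are continuous and strictly increasing in $a$. Moreover, $\lambda_j(M\chi_{E_a})$ increases to $\lambda_j(\Omega\setminus E_a)$ as $M\to\infty$.

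**Lemma 3.5.** *There is $C_0$ such that, for every $\gamma>0$, the following holds for all small $\eta>0$. Let $V\in L^\infty$ satisfy $V\ge-\eta$ in $\Omega$ and $V\le\eta$ outside $E_\eta$. Then $\lambda_{k-1}(V)<0<\lambda_{k+1}(V)$. If also $\lambda_k(V)\ge-\eta$, this eigenvalue is simple and has a normalized eigenfunction $\psi_V$ with*

$$\|\psi_V-\xi\|_2\le\gamma,\qquad\|\psi_V\|_\infty\le C_0,\qquad\sigma\psi_V>0\ \text{ on }\bar N.$$

*Proof.* Use the minimax principle and Lemma 3.3, taking as $e_i$ the eigenfunctions on $\Omega\setminus E_\eta$. This proves the assertions on the eigenvalues. It also gives $\lambda_k(V)\to0$ and $\psi_V\to\xi$ in $L^2$ as $\eta\to0$, uniformly in $V$. Kato's inequality gives $-\Delta|\psi_V|\le C|\psi_V|$, whence the uniform bound. By interior estimates $\psi_V\to\xi$ uniformly on $\partial N$. Since $\lambda_1(N_i)>0$, the maximum principle in each $N_i$ gives the sign. □

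### 3.2. Construction of the perturbation

**Proposition 3.6.** *Suppose that $g$ is linear in $s$, or that*

$$g(x,s)=q(x)s+b(x)s^m+O(s^{m+1}),\qquad m\ge2,$$

*with $\int b\,\xi^{m+1}>0$ for some pinning. Then $u_0$ is not Ulam stable.*

Since $\xi$ may be replaced by $-\xi$, Theorem 3.1 follows from this proposition and Lemma 3.4. We shall construct a perturbed equation whose small solutions form exactly one arc, and then remove the arc by a further small force.

*Proof.* (Step 1) *Choice of constants.* Let

$$\mathcal B=\{\zeta:\|\zeta\|_\infty\le C_0,\ \|\zeta-\xi\|_2\le\gamma\},\qquad\xi_0=\xi\chi_{\Omega\setminus N}.$$

For $0<\varepsilon\le1$ put $\tilde g=g+\varepsilon\xi(x)s^2$ and $\tilde{\mathcal E}(v)=-\Delta v-\tilde g(x,v)$. By the assumption, we can fix $\gamma\le1/10$, $t_0>0$ and $c>0$ such that

$$\int\xi_0\psi>0,\qquad\int\tilde g_{ss}(x,t\zeta)\,\psi^3\ge c\varepsilon\qquad(\zeta,\psi\in\mathcal B,\ 0\le t\le t_0). \tag{3.2}$$

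Take $\eta$ from Lemma 3.5, smaller than $|\lambda_k|$, $\lambda_{k+1}$ and all $\lambda_1(N_i)$. There are $\eta_1\in(0,\eta]$ and $\theta\in(0,\eta/2)$ such that, for all large $M$,

$$-\eta/2\le\lambda_k(M\chi_{E_{-\eta_1}})<-\theta,\qquad\lambda_k(M\chi_{E_\eta})>\theta.$$

In particular, $\psi_V$ is defined whenever

$$M\chi_{E_{-\eta_1}}-\theta\le V\le M\chi_{E_\eta}+\theta. \tag{3.3}$$

Decrease $t_0$ so that $C_0t_0\le1/2$ and $|\tilde g_s-q|\le\theta$ for $|s|\le C_0t_0$. Fix $0<\delta\le C_0t_0$ with $\delta|\Omega|^{1/2}<t_0/2$. None of these constants depends on $\varepsilon$ or $M$.

(Step 2) *The arc.* For $v\in C(\bar\Omega)$ with $\|v\|_\infty\le C_0t_0$, and $a\in[-\eta_1,\eta]$, consider $V=M\chi_{E_a}+q-\tilde g_s(\cdot,v)$. Any two such potentials satisfy

$$(\lambda_k(V')-\lambda_k(V))\int\psi_V\psi_{V'}=\int(V'-V)\psi_V\psi_{V'}. \tag{3.4}$$

Hence $\lambda_k(V)$ is strictly increasing in $a$. It vanishes for exactly one $a$, which depends continuously on $v$. The corresponding eigenfunction $\psi(v)$ defines a continuous compact map into $C(\bar\Omega)$. Peano's theorem for compact vector fields gives a curve

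$$v_t=\int_0^t\psi_\tau\,d\tau,\qquad\psi_t=\psi(v_t),\qquad0\le t\le t_0.$$

Let $a(t)$ be the corresponding value of $a$. Then $v_t\in t\mathcal B$ and

$$\frac d{dt}\tilde{\mathcal E}(v_t)=-\Delta\psi_t-\tilde g_s(x,v_t)\psi_t=-M\chi_{E_{a(t)}}\psi_t. \tag{3.5}$$

We claim that, with $C$ independent of $M$, $\varepsilon$ and $t$,

$$|\psi_t(x)|\le CM^{-1/2}\exp\Big(-\tfrac14\sqrt M\operatorname{dist}(x,\partial E_{a(t)})\Big)+CM^{-1}\quad\text{on }E_{a(t)}. \tag{3.6}$$

Let $B_R$ be one of the balls of $E_{a(t)}$, with its centre taken as origin. We have $-\Delta|\psi_t|+M\chi_{B_R}|\psi_t|\le C_1$. Put $\varrho=|x|-R$ and

$$Z=\begin{cases}M^{-1/2}\exp\big(\sqrt M(|x|^2-R^2)/(4R)\big)&\text{if }\varrho\le0,\\ M^{-1/2}+\varrho/2-K\varrho^2&\text{if }0\le\varrho\le1/(4K).\end{cases}$$

This function is $C^1$. For a large fixed $K$ and all large $M$, it satisfies $-\Delta Z+MZ\ge0$ in $B_R$, $-\Delta Z\ge1$ in the annulus, and $Z\ge1/(16K)$ on the outer sphere. Comparison of $|\psi_t|$ with $C_1/M+CZ$ proves (3.6).

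Apply (3.4) at two parameters $t,t'$, divide by $t'-t$ and let $t'\to t$. We find that $a$ is $C^1$ and

$$a'(t)\,M\int_{\partial E_{a(t)}}\psi_t^2=\int\tilde g_{ss}(x,v_t)\psi_t^3.$$

By (3.2) and (3.6), $a'\ge c'\varepsilon$ with $c'>0$ independent of $M$. For $x\in E_{a(t_0)}$, let $t(x)$ be the first $t$ such that $x\in E_{a(t)}$. Integrating (3.6), we obtain

$$\int_{t(x)}^{t_0}|\psi_t(x)|\,dt\le\ell:=\frac{C}{\varepsilon M}.$$

For $x\in E_{a(t_0)}$ write $y=\sigma s-|v_{t(x)}(x)|$ and define

$$\hat h(x,s)=M\sigma y^+,\qquad h(x,s)=M\sigma\,\big(\min\{y,4\ell-y\}\big)^+.$$

Both functions are zero for other $x$. By (3.5), $\tilde{\mathcal E}(v_t)+\hat h(x,v_t)=0$. Moreover $h=\hat h$ within distance $\ell$ of the graph of every $v_t$. The primitive of $h$ is bounded by $4M\ell^2$, and we fix $M$ so large that this is at most $\varepsilon$.

(Step 3) *A comparison with the arc.* Call $v\in H_0^1\cap W^{2,d+1}$ *aligned* if

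$$0<\|v\|_\infty\le\delta,\qquad\sigma v\ge0\text{ in }N,\qquad\big\|v/\|v\|_2-\xi\big\|_2<1/2.$$

We claim that for every aligned $v$ there are $t$, and $V$ satisfying (3.3), such that

$$\tilde{\mathcal E}(v)+\hat h(x,v)=(L+V)(v-v_t),\qquad\int(v-v_t)\psi_V=0. \tag{3.7}$$

For every $t$ the first identity holds with

$$V_t=q-\int_0^1\tilde g_s(x,v_t+\tau(v-v_t))\,d\tau+m_t.$$

Here $m_t=M$ on $E_{a(0)}$, where $\hat h(x,s)=Ms$ for $\sigma s\ge0$, and $m_t=\int_0^1\hat h_s(x,v_t+\tau(v-v_t))\,d\tau$ elsewhere. These potentials satisfy (3.3).

Outside $E_{a(0)}$, the value $v_t(x)$ lies at the corner of $\hat h(x,\cdot)$ only on the null set $\partial E_{a(t)}$. So $V_t$ is continuous in $t$ with values in $L^1$, and $\int(v-v_t)\psi_{V_t}$ is continuous. This integral is positive at $t=0$. At $t_0$ it is at most $\delta|\Omega|^{1/2}-(1-2\gamma)t_0<0$. The claim follows, and (3.7) implies

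$$\int\big(\tilde{\mathcal E}(v)+\hat h(x,v)\big)\psi_V=0. \tag{3.8}$$

(Step 4) *Every solution of $\tilde{\mathcal E}(v)+h(x,v)=0$ with $\|v\|_\infty\le\delta$ is one of the $v_t$.* Let $v\ne0$. Since $0\le h(x,s)/s\le M\chi_{E_\eta}$, we have $(L+W)v=0$ with $W\ge-\theta$, and $W\le\theta$ outside $E_\eta$. Lemma 3.5 gives $v=\pm\|v\|_2\psi_W$. With the minus sign we would have $h(x,v)=0$, so we could take $|W|\le\theta$, contradicting nondegeneracy. Thus $v$ is aligned.

By (3.8), $\int(\hat h-h)(x,v)\psi_V=0$. The integrand is nonnegative, so $\hat h(x,v)=h(x,v)$. Now (3.7) and Lemma 3.5 show that $v-v_t$ is both a multiple of $\psi_V$ and orthogonal to it. Hence $v=v_t$.

(Step 5) *For small $\kappa>0$ the equation*

$$\tilde{\mathcal E}(v)+h(x,v)+\kappa\xi_0=0$$

*has no solution with $\|v\|_\infty\le\delta$.* Otherwise, along a sequence $\kappa\to0$, solutions $v^\kappa$ converge uniformly to some $v_t$. In particular $h(x,v^\kappa)=\hat h(x,v^\kappa)$ for small $\kappa$.

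If $t=0$, divide the equation by $\|v^\kappa\|_\infty+\kappa$. Along a subsequence the normalized functions converge uniformly to a solution $z$ of

$$Lz+M\chi_{E_{a(0)}}\sigma(\sigma z)^++\bar\kappa\xi_0=0,\qquad\bar\kappa\ge0,\quad\|z\|_\infty+\bar\kappa=1.$$

Testing with $\psi_0$ gives

$$M\int_{E_{a(0)}}(\sigma z)^-|\psi_0|+\bar\kappa\int\xi_0\psi_0=0.$$

Hence $\bar\kappa=0$ and $\sigma z\ge0$ on $E_{a(0)}$, so $z$ is a positive multiple of $\psi_0$.

In all cases, therefore, positive multiples of $v^\kappa$ converge uniformly to $\psi_0$ or to some $v_t$ with $t>0$. For small $\kappa$ we get $\sigma v^\kappa>0$ on $\partial N$, and then in $N$ by the maximum principle, because $\xi_0=0$ there. Thus $v^\kappa$ is aligned. Now (3.8) gives $\kappa\int\xi_0\psi_V=0$, which contradicts (3.2).

Finally, for $\kappa\le\varepsilon$ the primitive of $h-\varepsilon\xi s^2+\kappa\xi_0$ is $O(\varepsilon)$ on $[-1,1]$. Since $\delta$ is independent of $\varepsilon$, Lemma 2.2 applies. □

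## 4. Extremals of index one

Now let $\lambda_1<0<\lambda_2$, and let $\phi>0$ be the first eigenfunction of $L$, with $\max\phi=1$. Fix any $r\in(0,1/4]$ such that

$$|g_s(x,s)-q(x)|\le\vartheta:=\tfrac12\min\{|\lambda_1|,\lambda_2\}\quad\text{for }|s|\le4r.$$

We continue $g$ affinely for $|s|>4r$, so that this bound holds everywhere. This does not affect small solutions. For $v\in H^1_0$ we then have

$$F(v)\ge c\|\nabla v\|_2^2\quad\text{if }\int v\phi=0, \tag{4.1}$$

$$\Big|\langle\mathcal E(v),\phi\rangle-\lambda_1\int v\phi\Big|\le\frac{|\lambda_1|}2\int|v|\phi. \tag{4.2}$$

Integration of (4.2) gives

$$F(v\pm\tau\phi)\le F(v)-\tfrac14|\lambda_1|\tau^2\|\phi\|_2^2+C\|v^\mp\|_1\qquad(0\le\tau\le1). \tag{4.3}$$

A *chain* is a pointwise nondecreasing path in $H_0^1$, defined on a compact interval and continuous in $L^1$.

**Definition 4.1.** The extremal $u_0$ is *flat from above* if there is $\rho>0$ with the following property. For every $\varepsilon>0$ there is a chain $(w_t)_{0\le t\le1}$ such that $w_0=0$, $w_1\le2r$, $\|w_1\|_1\ge\rho$, and

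$$F(w_t)\le\varepsilon\ \text{ for all }t,\qquad F\ge-\varepsilon\ \text{ on }[0,w_1].$$

Flatness from below is defined by reversing the order.

**Theorem 4.2.** *A nondegenerate extremal $u_0$ of index one is Ulam stable if and only if it is flat neither from above nor from below. In that case, if $p_n\to0$ uniformly, then for large $n$ there are extremals of $I(\cdot,p_n)$, with the boundary values of $u_0$, which converge to $u_0$ uniformly and strongly in $H^1(\Omega)$.*

Both implications use a monotone descent map. Consider

$$\Psi(v)=\int\tfrac12|\nabla v|^2+B(x,v)-H(x,v),$$

where $H_s$ is $K$-Lipschitz in $s$. The function $B$ will be either the convex indicator of $|s|\le r$, or $\frac M2((s-\omega(x))^+)^2$ with $\omega$ smooth. Let $Sy$ be the minimizer in $H_0^1$ of

$$J_y(v)=\int\tfrac12|\nabla v|^2+B(x,v)-H(x,y)-H_s(x,y)(v-y)+\tfrac K2(v-y)^2.$$

**Lemma 4.3.** *The map $S:L^2\to H_0^1$ is continuous and order preserving. If $y\in H^1_0$, then $\Psi\le\Psi(y)$ on the segment from $y$ to $Sy$, and*

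$$\Psi(Sy)+\tfrac K2\|Sy-y\|_2^2\le\Psi(y). \tag{4.4}$$

*Proof.* The functional $J_y-\frac K2\|\cdot\|_2^2$ is convex, and $J_y\ge\Psi$ with equality at $y$. This gives the inequalities. Up to a constant, $J_y$ depends on $y$ only through the term $-\int(Ky+H_s(x,y))v$, and $Ks+H_s$ is Lipschitz and nondecreasing. Continuity and monotonicity follow from the energy estimate and the comparison principle for this convex problem. □

*Proof of Theorem 4.2, sufficiency.* Let $p_n\to0$ uniformly, and write $F_n=F_{p_n}$ and $\varepsilon_n=|\Omega|\sup|p_n|$. Fix $0<\delta\le r/2$. All assertions below are for large $n$.

(Step 1) *Optimal chains contain critical points.* Put $e=|\lambda_1|r^2\|\phi\|_2^2/32$ and

$$A_n^\pm=\Big\{v\in[-r,r]:F_n(v)\le-e,\ \pm\int v\phi>0\Big\}.$$

By (4.1), $F_n\ge-\varepsilon_n>-e$ on $\phi^\perp$, so these sets are closed in $L^1$. Let $c_n$ be the infimum of $\sup F_n$ over all chains in $[-r,r]$ from $A_n^-$ to $A_n^+$. Every such chain meets $\phi^\perp$, and by (4.3) the segment $\{\tau\phi:|\tau|\le r/2\}$ is one of them. Hence $|c_n|\le\varepsilon_n$.

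When parametrized by $\int v$, a chain is $1$-Lipschitz in $L^1$. The sublevel sets of $F_n$ in $[-r,r]$ are compact in $L^1$. By the Arzelà–Ascoli theorem an optimal chain exists.

Apply Lemma 4.3 to $F_n$ restricted to $[-r,r]$, with $K$ depending on $n$. The map $S$ preserves $A_n^\pm$, since a segment on which $F_n\le-e$ cannot meet $\phi^\perp$. Thus the maximum of $F_n\circ S$ on any optimal chain is at least $c_n$. At a maximum point $v$, (4.4) gives

$$Sv=v,\qquad F_n(v)=c_n. \tag{4.5}$$

If $\|v\|_\infty<r$, then $u_0+v$ is an extremal. It remains to find an optimal chain on which the level $c_n$ is attained only where $\|v\|_\infty\le\delta$.

(Step 2) *Cutting from above.* Let $\Gamma_n$ be an optimal chain and $z_n\in\Gamma_n\cap\phi^\perp$. By (4.1), $z_n\to0$ in $H^1_0$. The ends of $\Gamma_n$ stay away from zero in $L^1$, because their energy is at most $-e$. For small fixed $\rho>0$ we can therefore choose $b_n\in\Gamma_n$ with $b_n\ge z_n$ and $\|b_n-z_n\|_1=\rho$.

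Subtract $z_n$ from the part of $\Gamma_n$ between $z_n$ and $b_n$. The chains are bounded in $H^1_0$, so we obtain chains in $[0,2r]$, starting from zero, on which $F\le o(1)$. Since $u_0$ is not flat from above,

$$\limsup_n\ \min_{[0,\,b_n-z_n]}F<0.$$

Let $\beta_n$ minimize $F_n$ on $[z_n\wedge0,b_n]$. Adding $z_n$ to the minimizers in the last display, we get $\limsup F_n(\beta_n)<0$. The truncations $\beta_n\wedge\tau$, $\tau\ge0$, are competitors, and $\|\beta_n^+\|_1\le\rho+o(1)$. By Lemma 2.3 we have $\beta_n\le\delta$, provided that $\rho$ is small enough.

If $v\in\Gamma_n$ and $v\le b_n$, then $v\vee\beta_n$ is also a competitor. By (2.1),

$$F_n(v\wedge\beta_n)\le F_n(v)\le c_n.$$

These functions $v\wedge\beta_n$ form a chain $\Gamma_n'$ from $A_n^-$ to $\beta_n$.

(Step 3) *Cutting from below.* The chain $\Gamma_n'$ contains $z_n'=z_n\wedge\beta_n$. This tends to zero in $L^1$ and has energy at most $c_n$, so it tends to zero in $H^1_0$. Repeat Step 2 on $\Gamma'_n$ with the order reversed. We obtain $\alpha_n$ with

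$$-\delta\le\alpha_n\le z_n'\vee0,\qquad\limsup F_n(\alpha_n)<0,$$

and a chain from $\alpha_n$ to $\beta_n'=\beta_n\vee\alpha_n$ on which $F_n\le c_n$. Also $F_n(\beta_n')\le F_n(\beta_n)$. This chain lies in $[-\delta,\delta]$, and both $\alpha_n^+$ and $(\beta_n')^-$ tend to zero in $L^1$.

Extend it by the segments $\alpha_n-\tau\phi$ and $\beta_n'+\tau\phi$, $0\le\tau\le r/2$. By (4.3) they end in $A_n^-$ and $A_n^+$, and on them $F_n$ is bounded above by a negative constant independent of $n$. The extended chain is optimal, and the point $v$ in (4.5) must lie in its middle part. Thus $\|v\|_\infty\le\delta$ and $\|\nabla v\|_2^2\le4\varepsilon_n+C\delta^2$. Since $\delta$ is arbitrary, this proves stability and the stated convergence. □

*Proof of Theorem 4.2, necessity.* By symmetry we may suppose that $u_0$ is flat from above. Let $(w_t)$ be as in Definition 4.1 and put $\delta=\rho/(2|\Omega|)\le r$. Below, $o(1)$ refers to $\varepsilon\to0$.

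(Step 1) *A smooth obstacle.* Choose $\omega_j\in C_c^\infty(\Omega)$ with $0\le\omega_j\le2r$ and $\omega_j\to w_1$ in $H^1_0$. We have

$$F(w_t\wedge\omega_j)=F(w_t)+F(\omega_j)-F(w_t\vee\omega_j),\qquad|w_t\vee\omega_j-w_1|\le|\omega_j-w_1|.$$

By lower semicontinuity, for large $j$ we get $F(w_t\wedge\omega_j)\le2\varepsilon$ for all $t$. By compactness we also get $F\ge-2\varepsilon$ on $[0,\omega_j+1/j]$. Fix such a $j$, write $\omega=\omega_j$, and replace $w_t$ by $w_t\wedge\omega$. We may assume that still $\|w_1\|_1\ge3\rho/4$.

(Step 2) *A chain of exact solutions.* Use Lemma 4.3 with $H=G$, $K=1+\sup|g_s|$ and $B=\frac M2((s-\omega)^+)^2$. With $f=Ks+g$, the function $v=Sy$ solves

$$-\Delta v+Kv+M(v-\omega)^+=f(x,y).$$

If $0\le y\le1$, comparison gives $0\le Sy\le\omega+C_1/M$, where $C_1=2K+\|\Delta\omega\|_\infty$. Choose $M$ with $C_1/M\le\min\{1/j,r\}$ and $C_1^2/M\le\varepsilon$.

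Put $y_t=Sw_t$ and $z_t=Sy_t$. By (4.4), $K\|y_t-w_t\|_2^2\le8\varepsilon$. Comparison, the $W^{2,d+1}$ estimate and Hopf's lemma for $\phi$ give

$$|z_t-y_t|\le2K(-\Delta+K)^{-1}|y_t-w_t|\le o(1)\,\phi,$$

uniformly in $t$ and $M$. Moreover,

$$-\mathcal E(z_t)=M(z_t-\omega)^++f(x,z_t)-f(x,y_t).$$

Adding $\nu\phi$ to a function, with $\nu>0$, increases $-\mathcal E$ by an amount between $\frac12|\lambda_1|\nu\phi$ and $\frac32|\lambda_1|\nu\phi$. Define

$$v_t=(1+t)\nu\phi\quad(-1\le t\le0),\qquad v_t=z_t+\nu\phi\quad(0\le t\le1).$$

For a suitable $\nu=o(1)$, the functions $h_t=-\mathcal E(v_t)$ satisfy

$$0\le h_t\le M(v_t-\nu\phi-\omega)^++C\nu. \tag{4.6}$$

The chain $(v_t)$ is continuous in $C^1(\bar\Omega)$, and $\max v_1>\delta$ for small $\varepsilon$. By the strong maximum principle, distinct members are strictly ordered in $\Omega$. Since $f(x,y_t)$ is nondecreasing in $t$, there is $\Lambda$ such that $h_{t'}-h_t\le\Lambda(v_{t'}-v_t)$ for $t<t'$.

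Define $h(x,v_t(x))=h_t(x)$, and $h(x,s)=0$ for $s\le0$. For $s\ge v_1(x)$, let $h$ decrease linearly to zero over a very short interval and vanish afterwards. Then $h\ge0$ is bounded and continuous, and $h-\Lambda s$ is nonincreasing in $s$. By (4.6) its primitive is at most $C_1^2/(2M)+o(1)=o(1)$. Every $v_t$ solves

$$\mathcal E(v)+h(x,v)=0. \tag{4.7}$$

The one-sided Lipschitz bound gives the strong comparison principle. If $v\ge v'$ are distinct elements of $H_0^1\cap W^{2,d+1}$ and $\mathcal E(v)+h(x,v)\ge\mathcal E(v')+h(x,v')$, then $v-v'\ge c\phi$ for some $c>0$.

(Step 3) *There are no other small solutions.* Let $v$ solve (4.7) with $\|v\|_\infty\le\delta$. Testing with $v^\pm$ gives $Q(v^\pm)\le\vartheta\|v^\pm\|_2^2$. Since $\vartheta<\lambda_2$, the function $v$ does not change sign. If $v\le0$, then $\mathcal E(v)=0$, and $v=0$ by (4.2). If $v\ge0$, take the largest $t$ with $v\ge v_t$. It is less than $1$, so strong comparison forces $v=v_t$.

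(Step 4) *Removing the chain.* Suppose that $\mathcal E(v)+h(x,v)+\kappa=0$ has solutions $v^\kappa$ with $\|v^\kappa\|_\infty\le\delta$ for a sequence $\kappa\downarrow0$. A subsequence converges in $C^1$ to some $v_t\ne v_1$, so $v^\kappa\le v_1$ for small $\kappa$. By strong comparison, the least $t$ with $v^\kappa\le v_t$ is $-1$. Hence $v^\kappa\le0$ and $\mathcal E(v^\kappa)=-\kappa$, which contradicts (4.2). Lemma 2.2, applied to $h+\kappa$, completes the proof. □

### 4.1. The one-dimensional case

Let $\Omega=(0,T)$. An open interval $J\subset\Omega$ has $\lambda_1(J)=0$ exactly when its ends are consecutive conjugate points. This is the case in which Jacobi's condition does not decide minimality.

**Theorem 4.4.** *Let $u_0$ be nondegenerate of index one, and consider the condition:*

(J) *for every interval $J\subset(0,T)$ with $\lambda_1(J)=0$, we have $F(v)>0$ for all nonzero $v\in H_0^1(J)$ of sufficiently small uniform norm.*

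*If* (J) *holds, then $u_0$ is Ulam stable. If $U$ is real analytic near the graph of $u_0$ over $[0,T]$, the converse also holds.*

*Proof.* (Step 1) Suppose that $u_0$ is flat, say from above. Stop the chains of Definition 4.1 when their $L^1$ norm reaches $\rho$, and parametrize them so that $\|w_t\|_1=t\rho$. They are bounded in $H^1_0$. Along a sequence $\varepsilon\to0$ they converge uniformly to a chain, again denoted by $(w_t)$, on which $F\le0$.

Let $D=\{w_1>0\}$ and $y\in C_c^\infty(D)$. For small $\tau>0$, the function $\tau|y|$ lies below the ends of the approximating chains, so $F(\tau|y|)\ge0$. Hence every component of $D$ has nonnegative first eigenvalue.

By the minimax principle, at most one component $J$ has $\lambda_1(J)<\lambda_2$. Any other component contributes positively to $F(w_t)$, unless $w_t$ vanishes there. So $J$ exists, and for $t>0$ we have $w_t\chi_J\ne0$ and $F(w_t\chi_J)\le0$. Since $w_t\to0$ uniformly as $t\to0$, it follows that $\lambda_1(J)=0$ and (J) fails. By Theorem 4.2, (J) implies stability.

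(Step 2) Let $U$ be analytic, let $u_0$ be stable, and let $J=(x_1,x_2)$ have $\lambda_1(J)=0$. Denote by $y_t$ the solution of

$$\ddot y+g(x,y)=0,\qquad y(x_1)=0,\quad\dot y(x_1)=t.$$

Let $X(t)$ be the first zero of $\partial_ty_t$ after $x_1$. It is analytic near $t=0$, and $X(0)=x_2$.

Suppose that $X$ is nonincreasing on a short interval $[0,t_1]$. Then

$$w_t=\int_0^t\partial_\tau y_\tau\,\chi_{(x_1,X(\tau))}\,d\tau$$

is a chain which is Lipschitz in $H_0^1$. For $t<t'$, the difference $w_{t'}-w_t$ vanishes outside $(x_1,X(t))$, where $w_t=y_t$ solves the equation. Therefore

$$|F(w_{t'})-F(w_t)|\le C(t'-t)^2,\qquad F\ge F(w_t)-C(t'-t)^2\ \text{ on }[w_t,w_{t'}].$$

The first inequality gives $F(w_t)=0$. For $v\in[0,w_{t_1}]$, the second one and (2.1) give

$$F(v\wedge w_{t'})\ge F(v\wedge w_t)-C(t'-t)^2.$$

Summing over fine partitions, we obtain $F(v)\ge0$. Thus $u_0$ is flat, contrary to Theorem 4.2. The same argument applies for $t\le0$. By analyticity, $X(t)>x_2$ for all small $t\ne0$. In particular, $y_t>0$ on $(x_1,x_2]$ for small $t>0$, and symmetrically for $t<0$.

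(Step 3) Suppose that (J) fails on $J$. Passing to positive or negative parts, we may assume that there are arbitrarily small nonzero $v\ge0$ in $H_0^1(J)$ with $F(v)\le0$. Choose a nonzero minimizer $\beta$ of $F$ on $[0,v]$. For $\zeta\ge0$ in $C_c^\infty(J)$ and $\tau>0$, splitting $\beta-\tau\zeta$ into positive and negative parts gives $F(\beta-\tau\zeta)\ge F(\beta)-C\tau^2$. Hence $\mathcal E(\beta)\le0$ in $J$, and so $\beta\le C\|v\|_\infty(x-x_1)$.

For small $v$ there is therefore a least $t\ge0$ with $\beta\le y_t$ on $J$, and it is small and positive. The difference $y_t-\beta$ is a nonnegative supersolution of a linear equation and is positive at $x_2$. By the strong maximum principle and Hopf's lemma it is at least $c(x-x_1)$. This contradicts the choice of $t$. □

## 5. Examples

**Example 5.1.** Let $d\ge2$ and let $U$ be real analytic and independent of $x$. A nonconstant nondegenerate extremal is Ulam stable if and only if its index is zero. Indeed, either $U'''(u_0)\not\equiv0$ or $U$ is a polynomial of degree at most two, so Theorem 3.1 and Remark 2.4 apply. This covers the equations $-\Delta u=\lambda u\pm u^3$ and $-\Delta u=\lambda e^u$.

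**Example 5.2.** In any dimension, a nondegenerate extremal of index one is Ulam stable if, for some $s_0>0$,

$$G(x,s)<\tfrac12q(x)s^2\qquad(x\in\Omega,\ 0<|s|\le s_0). \tag{5.1}$$

To see this, take $2r\le s_0$ and suppose that $u_0$ is flat. Along a sequence $\varepsilon\to0$, the ends $w^\varepsilon$ of the chains converge in $L^2$ to some $w\ne0$. For $0<\tau<1$,

$$-\varepsilon\le F(\tau w^\varepsilon)=\tau^2F(w^\varepsilon)+\int\tau^2G(x,w^\varepsilon)-G(x,\tau w^\varepsilon).$$

Let $\varepsilon\to0$, divide by $\tau^2$ and let $\tau\to0$. We get $\int G(x,w)-\frac12qw^2\ge0$, which contradicts (5.1).

**Example 5.3.** Consider the zero solution of an autonomous equation

$$-\Delta u=\lambda u+bu^m+O(u^{m+1}),\qquad b\ne0,\quad m\ge2,$$

where $\lambda$ lies strictly between the first two Dirichlet eigenvalues of $-\Delta$. It is Ulam stable if and only if $m$ is odd and $b<0$. In that case (5.1) holds. In the other cases Proposition 3.6 applies, because for $k=1$ the function $\xi$ has one sign, which we may choose. By Theorem 3.1, the zero solution of the linearized equation is not Ulam stable. For $\Omega=(0,T)$ with $\pi<T<2\pi$, this proves the assertions on the pendulum and the harmonic oscillator made in the introduction.

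Our results do not decide every case of index at least two in which the third order condition fails. The pendulum with $T>2\pi$ is the simplest open example. Systems, and integrands with a general dependence on $\nabla u$, are not treated here.
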